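\documentclass[a4paper]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\p}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}

\title{A Little Lock-In Can Go a Long Way:\\ A Finite-Horizon Folk Theorem for a Blockchain Duopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia and Yin show that an entrant avoids an EVM-incompatible blockchain when incompatibility makes switching impossible. We study their duopoly over $T$ undiscounted periods when the switching cost $c$ is small and positive. Users are myopic and have fixed, uniformly distributed tastes. The incumbent's chain has a moderate advantage in user base. Prices may be negative, and are capped so that everyone buys. At $c=0$ the equilibrium is unique for every $T$. We prove that, for all sufficiently small $c>0$, any given pair of profitable prices below the cap is approximately sustained by an exact \emph{Markov perfect} equilibrium in all but the last $\log_2\ln(1/c)+O(1)$ periods. This length is optimal up to an additive constant. For fixed $T\ge2$, the best and worst equilibrium profits lie above and below the frictionless profit by order exactly $c^{1/2^T}$. The cause is the last-period price game, whose unique equilibrium gives both firms a profit peak of height $\Theta(\sqrt c)$, with a kink at the same market share. As a consequence, for $T\ge 2\log_2\ln(1/c)+O(1)$ there is an equilibrium in which the entrant chooses the incompatible chain, with no subsidy and no quality advantage.
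\end{abstract}

\section{Introduction}
Moving from Ethereum to a blockchain that does not run the Ethereum Virtual Machine (EVM) takes some effort. A user installs another wallet, learns other tools and pays for a bridge. Jia and Yin \cite{JY} ask how this friction affects a new application's choice of chain. In their two-period model, switching is free between compatible chains and impossible between incompatible ones. Lock-in makes the firms fight so hard for early adopters that both are worse off, and the entrant joins the dominant chain.

In practice the friction is finite, and better bridges keep reducing it. One would expect a nearly compatible chain to behave nearly like a compatible one. We examine this expectation through two questions:
\begin{enumerate}
\item How far can a small switching cost move equilibrium prices?
\item Can it make an entrant prefer a smaller, incompatible chain that offers neither a subsidy nor a better product?
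\end{enumerate}
We keep the users of \cite{JY}, who are myopic and have fixed, uniformly distributed tastes. We also keep the incumbent's advantage in user base and the absence of discounting. We allow any finite number $T$ of periods, let the switching cost $c$ be small, and cap prices so that every user buys. When $c=0$, backward induction leaves a single equilibrium, however long the game is.

A small switching cost changes this completely. In the last period, a firm can raise its price slightly without losing anyone, so each firm wants to be just above its rival. If the inherited market split is close to the frictionless one, the firms randomize and prices rise by order $\sqrt c$. We show that this game has a unique equilibrium. We also show that \emph{both} firms' profits peak at the \emph{same} inherited split, and that the peak is a kink.

One period earlier, neither firm wants to disturb that split. A price at distance $\eta$ from the best reply costs only order $\eta^2$, so the kink supports prices that differ from the frictionless ones by order $c^{1/4}$. Each further period takes another square root. After about $\log_2\ln(1/c)$ periods the effect is no longer small, and any profitable prices below the cap can be approximately sustained. This is possible even when strategies depend only on the date and the current market share. These are statements about the set of equilibria, which contains low-price equilibria as well. They answer the second question positively once the horizon exceeds about $2\log_2\ln(1/c)$.

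\paragraph{Literature review}
Two-period Hotelling competition with switching costs goes back to Klemperer \cite{K87}, who works with pure strategies. Beggs and Klemperer \cite{BK92} treat many periods with complete lock-in, and \cite{FK} is a survey. Shilony \cite{Sh} finds mixed price equilibria for homogeneous products. We know of no earlier solution of the mixed-strategy subgame with differentiated products and unchanged tastes. A more recent literature finds that small switching costs can lower Markov perfect prices \cite{DHR,AG,Rh,Ca}. For example, Chen, Shah and Zhang \cite{CSZ} obtain a locally unique symmetric equilibrium whose average price falls linearly in the switching cost. In those models buyers receive fresh taste shocks. With permanent tastes, we find that the effect can be far larger than linear, and that Markov perfection does not single out a competitive price.

Collusion under switching costs is studied in \cite{Pa,AKR} for an infinite horizon. Several tools that we use are also known. Rewarding with one of several end-game equilibria is due to Beno\^it and Krishna \cite{BKr}, and one-period punishments to Abreu \cite{Ab}. Maskin and Tirole \cite{MT} show that a payoff-relevant state can support high prices. Chou and Geanakoplos \cite{CG} and Conlon \cite{Co} show that smooth finitely repeated games amplify a tiny amount of commitment or irrationality; the repeated square root is their mechanism. Our firms optimize exactly and cannot commit, and our main task is to show that the switching cost itself starts the amplification. For this we transform the price game into a contest of the kind studied by Che and Gale \cite{CheG}, with strictly convex costs in place of their linear ones.

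\section{Model Description}

\paragraph{Blockchain Platforms.} As in \cite{JY}, the chains $P_1$ and $P_2$ are EVM-compatible and $P_3$ is not. Their existing user bases are $N_1,N_2,N_3$.

\paragraph{Firms.} The incumbent $A$ is on $P_1$, and the entrant $B$ chooses a chain. Costs are zero, and each firm maximizes its expected total profit. Prices lie in $(-\infty,k-s]$, with $k$ and $s$ defined next. The cap is our addition. It ensures that every user is willing to buy in every period.

\paragraph{Blockchain users.} A unit mass of myopic users have permanent types $\xi$, uniform on $[0,1]$. Let $n_A,n_B$ be the firms' current market shares. If $B$ is on $P_i$ with $i\neq1$, the two products give utilities
\[
k+\alpha(N_1+n_A)-s\xi-p_A,\qquad k+\alpha(N_i+n_B)-s(1-\xi)-p_B .
\]
If $B$ is on $P_1$, both network terms are $\alpha(N_1+1)$. We maintain the following conditions, which hold in \cite{JY} when network effects are positive.

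\begin{Assumption}\label{as}
$\alpha>0$, $\;N_1>N_2=N_3\ge0$, $\;s>\alpha(2N_1+1)$, and $k>4s$.
\end{Assumption}

\paragraph{Incompatibility and switching costs.} If $B$ is on $P_3$, a user pays $\sigma>0$ whenever she buys from a different firm than in the previous period. Otherwise switching is free. We measure money in units of $2(s-\alpha)$ and put
\[
c=\frac{\sigma}{2(s-\alpha)},\quad z=\frac12+\frac{\alpha(N_1-N_3)}{2(s-\alpha)},\quad
\lambda=\lambda_A=\frac{1+z}3,\quad \mu=\lambda_B=1-\lambda .
\]
Then $\frac12<z<\frac34$ and $\frac5{12}<\mu<\lambda<\frac7{12}$. The cap becomes a number $\bar p>\frac32$.

By induction over periods, $A$'s customers always form an interval $[0,x]$. We call last period's $x$ the \emph{state}. The first period has a separate \emph{initial state}. If $A$'s current share is $y$, the user of type $y$ prefers $A$ by $z-y+p_B-p_A\pm c$, with the plus sign when $y<x$. This is strictly decreasing in $y$, so the share is uniquely determined. Write $\psi(t)=\max\{-c,\min\{c,t\}\}$, and write $[\,\cdot\,]$ for truncation to $[0,1]$. Then $A$'s share is
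\begin{equation}\label{share}
\big[\,z+p_B-p_A+\psi(p_A-p_B-z+x)\,\big].
\end{equation}
The $\psi$ term is absent in the initial state. Thus a share $y\in(0,1)$ other than $x$ is reached exactly when $y=z+\zeta+p_B-p_A$, where $\zeta=c\operatorname{sgn}(x-y)$, or $\zeta=0$ in the initial state. For $\p=(p_A,p_B)$, the \emph{frictionless} shares and profits are
\[
q_A(\p)=[z+p_B-p_A],\qquad q_B=1-q_A,\qquad u_i(\p)=p_i\,q_i(\p).
\]

\paragraph{Timeline.}
\begin{itemize}
\item Period $0$: the entrant selects a chain.
\item Periods $1,\dots,T$: the firms observe the past and set prices simultaneously, possibly at random. Users then choose.
\end{itemize}

\begin{Definition}[Equilibrium]
An equilibrium is a subgame perfect equilibrium. It is \emph{Markov perfect} if, given the chain, each firm's price distribution depends only on the date and the state.
\end{Definition}

\section{Equilibrium analysis and implications}
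We first treat compatible chains. We then solve the game on $P_3$ backwards, and finally return to period $0$.

Throughout, $c$ is sufficiently small and $L=\log_2\ln(1/c)$. The positive constants $C,\kappa$ and those in $O(\cdot)$ may change from line to line. They do not depend on $c$, on the state, or on $T$, except in statements that fix $T$.

We use two standard facts. A game with compact action intervals and continuous payoffs has a mixed equilibrium, and its equilibria have a closed graph when payoffs vary continuously with a parameter \cite{Gl}. A subset of the line defined by polynomial inequalities and quantifiers is a finite union of points and intervals, and a function of one variable so defined is $C^1$ off a finite set \cite{vdD}. Such sets and functions are called semialgebraic.

\subsection{Compatible blockchains}
We analyze the frictionless game in a way that tolerates errors, since this will also bound the equilibria on $P_3$. Fix a state and a small $\delta\ge c$. Suppose that almost every price a firm uses maximizes its expected current profit up to $\delta$. We claim that
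\begin{equation}\label{near}
|p_i-\lambda_i|=O(\sqrt\delta)\quad\text{almost surely, for } i=A,B.
\end{equation}

Consider the smaller of the two median prices. Any price at or below it wins an expected share of at least $(\frac14-c)/2\ge\frac19$. Price zero earns zero, so such a price is used only if it is at least $-9\delta$. Some such prices are used, and hence all prices used are at least $-9\delta$. The price $\frac18$ then earns at least $\frac1{100}$. So the prices used are positive, and they earn a fraction $1-O(\delta)$ of the best expected frictionless profit.

Let $p^+$ be the top of $B$'s support and $r$ the frictionless best reply to $p^+$. The function $[\,\cdot\,]$ is log-concave. So for $p>r$ and $p_B\le p^+$,
\[
u_A(p,p_B)\,u_A(r,p^+)\le u_A(p,p^+)\,u_A(r,p_B).
\]
Taking expectations shows that any $p>r$ used by $A$ is $O(\delta)$-optimal against $p^+$. Since $u_A(p,p^+)=\min\{p,\,p(z+p^+-p)\}$ wherever it is positive, this gives $p\le r+O(\sqrt\delta)$. The same argument applies at the bottom of the support, and to $B$.

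Measure prices as offsets from $(\lambda,\mu)$. Firm $i$'s best reply to offset $t$ is $\max\{t/2,\,t-1+\lambda_i\}$. So the largest offset $M$ in either support satisfies $M\le\max\{M/2,M-\mu\}+O(\sqrt\delta)$. The smallest offset $M'$ satisfies $M'\ge M'/2-O(\sqrt\delta)$. This proves \eqref{near}.

For $c=0$, letting $\delta\to0$ and inducting backwards gives the prices $(\lambda,\mu)$ in every period on $P_2$. The game on $P_1$ is the same with $z=\frac12$ and money unit $2s$.

Now take $c>0$. Suppose all equilibrium payoffs with $j-1$ periods left are within $E_{j-1}$ of $(j-1)\lambda_i^2$, where $E_{j-1}\ge c$ is small. Then \eqref{near} applies one period earlier with $\delta=2E_{j-1}$. We can therefore take $E_j=C_1\sqrt{E_{j-1}}$ for a constant $C_1\ge1$. The sequence $E_j=C_1^2c^{1/2^j}=C_1^2\exp(-2^{L-j})$ solves this recursion, and it is small for $j\le L-C$. We have shown the following.

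\begin{Proposition}\label{bench}
\leavevmode
\begin{enumerate}
\item On $P_1$ and on $P_2$ the pricing game has a unique equilibrium for every $T$. Profits per period are $s/(4(s-\alpha))>\frac14$ for each firm on $P_1$, and $(\lambda^2,\mu^2)$ on $P_2$.
\item Consider any equilibrium on $P_3$ and any subgame with $j\le L-C$ periods left. Firm $i$'s current price is within $Cc^{1/2^j}$ of $\lambda_i$, and its expected remaining profit is within $Cc^{1/2^j}$ of $j\lambda_i^2$.
\end{enumerate}
\end{Proposition}

\paragraph{Implications of Proposition \ref{bench}.} Since $\mu^2<\frac14$, the entrant prefers $P_1$ to $P_2$ at every horizon. Complete lock-in does not help either. With $\sigma=\infty$ both firms charge the cap after period 1, and they refund these receipts through the first price. Their total profits are then just $(\lambda^2,\mu^2)$. So the ranking in \cite{JY} survives our changes to the model at both extremes. We will see that the bound on profits in part 2 has the right order for every fixed $j\ge2$.

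\subsection{Incompatible blockchains: the last period}
We now show that the last period has a unique equilibrium in each state, and we describe its profits.

\paragraph{Reduction to a contest.} By \eqref{near}, equilibrium prices are within $O(\sqrt c)$ of $(\lambda,\mu)$. We can therefore write the equilibrium profits as $(\rho_A^2,\rho_B^2)$, where $\rho$ lies in the square
\[
S=\{\rho:\ |\rho_i-\lambda_i|\le C_0\sqrt c\ \text{ for } i=A,B\}
\]
for a fixed $C_0\ge3$. Put
\[
p_A=\rho_A+a,\quad p_B=\rho_B+b,\quad g=z-x+\rho_B-\rho_A,\quad \phi_i(t)=\frac{t^2}{\rho_i+t},
\]
and let $\bar a,\bar b$ be the means of $a,b$. For $|a|\le\frac18$ there is no truncation in \eqref{share}. Hence $A$'s expected profit minus $\rho_A^2$ equals
\begin{equation}\label{ident}
p_A\big\{z+\rho_B+\bar b-2\rho_A+\mathbb E\,\psi(a-b-g)-\phi_A(a)\big\},
\end{equation}
and similarly for $B$.

For any $g\in\mathbb R$ and $\rho\in S$, define the \emph{contest} to be the game with actions $a,b\in[-\frac18,\frac18]$ and payoffs
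\[
\psi(a-b-g)-\phi_A(a),\qquad -\psi(a-b-g)-\phi_B(b).
\]
We call $g$ the handicap of $A$. By \eqref{ident}, a price equilibrium is a contest equilibrium whose payoffs $U_A,U_B$ satisfy $2\rho_A=z+\rho_B+\bar b+U_A$ and $2\rho_B=1-z+\rho_A+\bar a+U_B$. Equivalently,
\begin{equation}\label{fix}
\rho_A=\lambda+\frac{2(\bar b+U_A)+\bar a+U_B}{3},\qquad
\rho_B=\mu+\frac{2(\bar a+U_B)+\bar b+U_A}{3}.
\end{equation}

In the contest, action $0$ earns at least $-c$ and is strictly better than any negative action. Hence $|U_i|\le c$, and every action used is nonnegative and costs at most $2c$. It follows that
\begin{equation}\label{reach}
0\le a\le R_A+O(c),\qquad 0\le b\le R_B+O(c),\qquad\text{where } R_i=\sqrt{2c\lambda_i}.
\end{equation}
In particular $a,b<2\sqrt c$.

Conversely, a contest equilibrium satisfying \eqref{fix} is a price equilibrium in the state $x=z-g+\rho_B-\rho_A$, provided $x\in[0,1]$. Indeed, \eqref{ident} covers prices within $\frac18$ of $\rho_i$. Any other price earns at most $\lambda_i^2-\frac1{64}+O(\sqrt c)$.

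\paragraph{Contest equilibria are ladders.} Call $a$ and $b$ \emph{adjacent} if $|a-b-g|\le c$. We claim that the supports of any equilibrium consist of
\[
0<a_1<\dots<a_n,\qquad 0<b_1<\dots<b_n,\qquad e_m:=a_m-b_m-g\in(-c,c),
\]
and possibly the action $0$ for either firm. Here $0\le n=O(c^{-1/2})$, and the pairs $(a_m,b_m)$ are the only adjacent ones.

To prove this, shift $B$'s actions by $g$ for the moment. If $a<a'$ both lie in $A$'s support, then $B$'s support meets $(a+c,a'+c)$. Otherwise $A$'s payoff would be strictly concave on $[a,a']$, and it could not be maximal at both ends. The same holds with the firms exchanged.

We remove pairs from the top. We maintain that each remaining support point is more than $c$ below every removed point of the opponent. Let $a^*,b^*$ be the largest remaining points. By the last paragraph, $A$'s other remaining points are below $b^*-c$, and $B$'s are below $a^*-c$. There are three cases.
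\begin{itemize}
\item If $|a^*-b^*|<c$, both points are isolated atoms, adjacent only to each other. We remove them. The sum of the two maxima falls by more than $2c$.
\item If $a^*=b^*+c$, then $a^*$ is an isolated atom and $B$'s payoff has a convex kink at $b^*$. This contradicts optimality. The case $b^*=a^*+c$ is symmetric.
\item If $|a^*-b^*|>c$, neither point is adjacent to an opposing support point. The marginal cost vanishes at each. So both are the firms' zero actions, and nothing else remains.
\end{itemize}
If one support is exhausted first, the reasoning of the third case shows that only the zero action can remain in the other. At a removed point the marginal cost equals the partner's probability, so the action is positive. This proves the claim.

Let $f_m$ be the probability of $a_m$ and $h_m$ that of $b_m$. Let $f_0,h_0$ be the probabilities of the two zero actions. A zero action in the support is not adjacent to the opponent's positive actions, so it loses the full amount $c$ against them. For $1\le m\le n$, the first-order and indifference conditions are therefore
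\begin{gather}
h_m=\phi_A'(a_m)=\tfrac{2a_m}{\lambda}\big(1+O(\sqrt c)\big),\qquad f_m=\phi_B'(b_m)=\tfrac{2b_m}{\mu}\big(1+O(\sqrt c)\big),\label{foc}\\
U_A=-c+2c\sum_{0\le l<m}h_l+(c+e_m)h_m-\phi_A(a_m),\label{indA}\\
U_B=-c+2c\sum_{0\le l<m}f_l+(c-e_m)f_m-\phi_B(b_m).\label{indB}
\end{gather}

The contest equilibrium is unique. Adding the opponent's cost to each payoff makes the game zero-sum. So any two equilibrium strategies of $A$, and also their average, form equilibria with one fixed equilibrium strategy of $B$. Take the ladder of the average. The first-order condition at $b_m$ forces both strategies to put mass $\phi_B'(b_m)$ on $a_m$, and the rest on $0$. The same applies to $B$. By the closed graph property, $\bar a,\bar b,U_A,U_B$ are continuous in $(g,\rho)$.

We will need two estimates of the means. Unmarked sums run over $1\le m\le n$. Subtracting \eqref{indB} at $m$ from \eqref{indB} at $n$ gives $\sum_{l\ge m}f_l=(b_n^2-b_m^2)/R_B^2+O(\sqrt c)$. Hence, for $n\ge1$,
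\begin{equation}\label{tail}
\sum f_mb_m=\int_0^{b_n}\sum_{b_m\ge t}f_m\,dt\le\frac{2b_n^3}{3R_B^2}+O(c).
\end{equation}
Equality holds if $b_1$ and all the gaps $b_{m+1}-b_m$ are $O(c)$. Together with \eqref{reach} and \eqref{foc}, this gives
\begin{equation}\label{means}
\bar a\le\max\{g,0\}+\tfrac23R_B+O(c),\qquad \lambda\bar b=\mu\bar a+O(c).
\end{equation}

\paragraph{How the ladder moves.} Let $(g,\rho)$ move along a continuous semialgebraic curve, with $c$ fixed. Since $n$ is bounded, the equilibrium is semialgebraic. Off a finite set, the number $n$ and the signs of $f_0,h_0,g$ are locally constant, and all quantities are $C^1$. By continuity, bounds on the derivatives of $\bar a,\bar b,U_A,U_B$ can be integrated across that finite set. Denote derivatives by dots, and put $\nu=|\dot g|+|\dot\rho|$. We claim that
\begin{equation}\label{slopes}
\mu|\dot{\bar a}|\le|\dot g|+O(c^{1/4}\nu),\qquad
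\lambda\dot{\bar b}=\mu\dot{\bar a}+O(c^{1/4}\nu),\qquad
\dot U_i=O(c^{1/4}\nu).
\end{equation}
All these derivatives vanish when $n=0$, so let $n\ge1$. Define
\[
X_m=2c\sum_{0\le l\le m}\dot h_l-\dot U_A,\qquad Y_m=2c\sum_{0\le l\le m}\dot f_l-\dot U_B.
\]
Differentiating \eqref{foc}--\eqref{indB}, and using \eqref{foc} to cancel terms, yields
\begin{gather}
\dot h_m=\tfrac2\lambda\dot a_m+O\big(\sqrt c\,(|\dot a_m|+\nu)\big),\qquad
\dot f_m=\tfrac2\mu\dot b_m+O\big(\sqrt c\,(|\dot b_m|+\nu)\big),\label{dfoc}\\
h_m\big(\dot b_m+\dot g+O(\sqrt c\,\nu)\big)=X_{m-1}+(c+e_m)\dot h_m,\label{dA}\\
f_m\big(\dot a_m-\dot g+O(\sqrt c\,\nu)\big)=Y_{m-1}+(c-e_m)\dot f_m.\label{dB}
\end{gather}
Multiply \eqref{dA} by $\dot f_m$, multiply \eqref{dB} by $\dot h_m$, and add. The right side is exactly
\[
(X_mY_m-X_{m-1}Y_{m-1})/(2c),
\]
so it telescopes. Note that $X_n=-\dot U_A$ and $Y_n=-\dot U_B$. We check that $X_nY_n=X_0Y_0$ in every case.
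\begin{itemize}
\item If $f_0=h_0=0$, then $X_0=X_n$ and $Y_0=Y_n$.
\item If $h_0>0=f_0$, then $U_B=-c$, so $Y_0=Y_n=0$.
\item If $f_0,h_0>0$ and $g>c$, then $U_A=-c$ and $U_B=-c+2cf_0$, so $X_n=Y_0=0$.
\end{itemize}
The remaining cases are mirror images of these. Thus the left sides sum to zero.

Put $Z^2=\sum(\lambda h_m\dot b_m^2+\mu f_m\dot a_m^2)$. The weights in this sum total at most one. So \eqref{dfoc} and the Cauchy--Schwarz inequality give $Z^2\le|\dot g|Z+O(\sqrt c)(Z+\nu)^2$. Therefore
\begin{equation}\label{energy}
Z\le|\dot g|+O(c^{1/4}\nu),\qquad \sum\big(h_m\dot f_m^2+f_m\dot h_m^2\big)=O(\nu^2).
\end{equation}
By \eqref{foc} and \eqref{dfoc}, both $\mu\dot{\bar a}$ and $\lambda\dot{\bar b}$ equal $\sum(\lambda h_m\dot b_m+\mu f_m\dot a_m)+O(\sqrt c\,\nu)$. This sum is at most $Z$ in absolute value. The first two parts of \eqref{slopes} follow.

For the third, \eqref{dA} at $m=n$ reads
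\[
\dot U_A=-h_n\big(\dot b_n+\dot g+O(\sqrt c\,\nu)\big)-(c-e_n)\dot h_n .
\]
The first term is $O(c^{1/4}\nu)$, by \eqref{energy} and $h_n=O(\sqrt c)$. Since $h_n<1$, firm $B$ has a support point in $[0,b_n)$. That point is not adjacent to $a_n$, which forces $c-e_n<b_n$. Thus $c-e_n\le\sqrt{2cb_n}$, and the second term is $O(\sqrt c\,\nu)$ by \eqref{energy}. The bound for $\dot U_B$ is symmetric. This proves \eqref{slopes}.

\paragraph{The two regimes.} Now suppose that $g\ge g_0:=(R_A-R_B)/2$. Because $\lambda>\mu$, we have $g_0\ge\kappa\sqrt c$. This is where the incumbent's advantage is needed. All $a_m$ and $h_m$ with $m\ge1$ are now of exact order $\sqrt c$. If $h_0$ were zero, \eqref{indA} at $m=1$ would give $U_A\le-c+O(c^{3/2})-\kappa c<-c$. So $h_0>0$, and
\begin{equation}\label{UB}
U_B=-c+2cf_0,\qquad Y_0=0.
\end{equation}

Let $n\ge1$. Then \eqref{indB} at $m=1$ says $\phi_B(b_1)=(c-e_1)\phi_B'(b_1)$. Hence $b_1$ and $c-e_1$ have the same order, and $b_1=O(c)$. Subtracting consecutive instances of \eqref{indA} gives
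\[
\phi_A(a_{m+1})-\phi_A(a_m)=(c-e_m)h_m+(c+e_{m+1})h_{m+1}.
\]
This first shows that $a_{m+1}-a_m=O(c)$, and so $h_{m+1}=h_m+O(c)$. The left side is then $h_m(a_{m+1}-a_m)+O(c^2)$. Dividing by $h_m$ gives $b_{m+1}-b_m=2c+O(c^{3/2})$. Consequently
\begin{equation}\label{spacing}
\begin{aligned}
2c(n-m)+c-e_m&=a_n-a_m+O(c),\\
2c(m-1)+c-e_m&=b_m+O(\min\{c,b_m\}).
\end{aligned}
\end{equation}

Sum \eqref{dB} over $m$. Since $Y_0=0$, the right side is $\sum(2c(n-m)+c-e_m)\dot f_m$. Applying \eqref{spacing} costs an error $O(c)\sum|\dot f_m|=O(\sqrt c)\sum h_m|\dot f_m|=O(\sqrt c\,\nu)$. We obtain
\begin{equation}\label{one}
\dot{\bar a}=(1-f_0)\dot g-a_n\dot f_0+O(\sqrt c\,\nu).
\end{equation}
If $f_0>0$, then $U_A=-c$ and $X_n=0$. The right sides of \eqref{dA} then sum to $-\sum(2c(m-1)+c-e_m)\dot h_m$. Now the error from \eqref{spacing} is $O(\sum\sqrt{cb_m}\,|\dot h_m|)$, which is $O(\sqrt{cn}\,\nu)$ by \eqref{energy}. Hence
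\begin{equation}\label{two}
\dot{\bar b}=-(1-h_0)\dot g+O(c^{1/4}\nu)\qquad\text{if }f_0>0.
\end{equation}
This also holds, trivially, when $n=0$.

We can locate the two regimes using \eqref{reach} and the conditions \eqref{indA}, \eqref{indB} at $m=n$.
\begin{itemize}
\item[(I)] Suppose $f_0=0$. Then $U_B=-c$, so $b_n=R_B+O(c)$ and $g\le R_A-R_B+O(c)$. Equality in \eqref{tail} gives $\bar a=g+\frac23R_B+O(c)$.
\item[(II)] Suppose $f_0>0$ and $g\le g_1:=R_A-R_B/2$. Then $U_A=-c$. We must have $n\ge1$, since otherwise the action $g+c$ would earn more than $-c$. So $a_n=R_A+O(c)$ and $g\ge R_A-R_B-O(c)$. Also $b_n\ge R_B/2-O(c)$. By \eqref{spacing} we get $n\ge\kappa/\sqrt c$, and hence $1-h_0\ge\kappa$.
\end{itemize}

\paragraph{Back to prices.} For fixed $g$, the right side of \eqref{fix} maps $S$ into itself. By \eqref{slopes} it is a contraction in $\rho$ and is Lipschitz in $g$. So \eqref{fix} has a unique solution $\rho(g)$, which is Lipschitz and semialgebraic. Along the curve $(g,\rho(g))$ we have $\dot g=1$ and $\nu=O(1)$, and
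\[
|\dot\rho_B-\dot\rho_A|\le\tfrac13\big(\tfrac1\mu-\tfrac1\lambda\big)+O(c^{1/4})<\tfrac14 .
\]
Thus $x(g)=z-g+\rho_B(g)-\rho_A(g)$ has slope between $-\frac54$ and $-\frac34$. Each state corresponds to exactly one $g$, and so to exactly one equilibrium. Since $\bar a,\bar b\ge0$, we always have $\rho_i\ge\lambda_i-c$. For $|g|\ge3\sqrt c$ we have $n=0$, so $\rho_i=\lambda_i+O(c)$ is constant on each of these two half-lines.

It remains to find the peak. On the curve, let $\hat g=\inf\{g\ge g_0:f_0>0\}$. By (I) and (II), $\hat g=R_A-R_B+O(c)$. By \eqref{UB}, $f_0$ is continuous on $[g_0,\infty)$. We combine \eqref{fix} and \eqref{slopes} with the formulas above on four ranges.
\begin{itemize}
\item On $[g_0,\hat g]$ we have $f_0=0$. So \eqref{one} gives $\dot\rho_i\ge\kappa$ for both firms. At $\hat g$, (I) gives $\bar a=R_A-\frac13R_B+O(c)$.
\item On $(\hat g,g_1]$, wherever $f_0>0$, (II) and \eqref{two} give $\dot{\bar a},\dot{\bar b}\le-\kappa$. Then \eqref{one} gives $\dot f_0>0$. So $f_0$ stays positive once it is positive, and it is positive on this whole range. Hence $\dot\rho_i\le-\kappa$.
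\item On $[g_1,3\sqrt c]$ we have $f_0>0$ by (I). So \eqref{two} gives $\dot\rho_i\le O(c^{1/4})$.
\item For $g<g_0$, \eqref{means} shows that $\bar a$ and $\bar b$ are at least $\kappa\sqrt c$ below their values at $\hat g$.
\end{itemize}
Hence $\rho_i(g)\le\rho_i(\hat g)-\kappa\min\{|g-\hat g|,\sqrt c\}$ for all $g$. Set $\hat x=x(\hat g)$. Substituting the value of $\bar a$ at $\hat g$ into \eqref{means} and \eqref{fix} gives the height of the peak, and completes the proof of the following result.

\begin{Proposition}\label{last}
On $P_3$, the last period has a unique equilibrium in each state $x\in[0,1]$, and it has finite support. Its profits $V_A(x),V_B(x)$ are continuous and satisfy:
\begin{enumerate}
\item $V_i(x)\ge\lambda_i^2-O(c)$ for all $x$, and $V_i(x)=\lambda_i^2+O(c)$ when $|x-\lambda|\ge C\sqrt c$.
\item There is a state $\hat x=\lambda+O(\sqrt c)$ such that, for both firms and all $x$,
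\[
V_i(x)\le V_i(\hat x)-\kappa\min\{|x-\hat x|,\sqrt c\}.
\]
\item $V_i(\hat x)=\lambda_i^2+\gamma_i\sqrt c+O(c)$, where $\gamma_A>\gamma_B>0$ are given by
\[
\gamma_i=\frac{2(\lambda_i+\lambda\mu)}{3\lambda}\Big(\sqrt{2\lambda}-\tfrac13\sqrt{2\mu}\Big).
\]
\end{enumerate}
\end{Proposition}

\paragraph{Implications of Proposition \ref{last}.} Under complete lock-in a firm always wants more customers, and this drives the price war in \cite{JY}. Here the firms agree on the best split. Their contest is a race to be slightly \emph{more expensive} than the rival. The race raises prices most when it is evenly matched, which happens at $\hat x$.

\subsection{Incompatible blockchains: two periods}
Suppose two periods remain. Call the state \emph{regular} if it is initial or if $|x-\hat x|\ge\sqrt c$. Fix $\varepsilon>0$ and let $|\eta|\le(2-\varepsilon)\sqrt{\gamma_B}\,c^{1/4}$. In a regular state, consider the prices
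\begin{equation}\label{seed}
p_B=\mu+\eta,\qquad p_A=z+\zeta+p_B-\hat x=\lambda+\eta+O(\sqrt c),
\end{equation}
with $\zeta\in\{0,\pm c\}$ chosen so that they lead to $\hat x$.

Suppose firm $i$ deviates and changes its own share by $t$. If $|t|<\sqrt c$, then $\zeta$ is unchanged, and its current profit rises by $t(\eta+O(\sqrt c))-t^2$. For other $t$ the rise is at most this amount plus $2c$. For $|t|\le C\sqrt c$, the gain is outweighed by the loss in part 2 of Proposition \ref{last}. For larger $|t|$ the gain is at most $\eta^2/4+O(c^{3/4})$, while the loss is $\gamma_i\sqrt c-O(c)$ by parts 1 and 3. So \eqref{seed} is an equilibrium. It pays firm $i$ a total of $2\lambda_i^2+\lambda_i\eta+O(\sqrt c)$.

Irregular states also have equilibria. Restrict prices to $[\lambda_i-5,\bar p]$. Since $V_i$ is continuous, the restricted game has an equilibrium, which can be chosen measurably in the state. A lower price would win a share of at least $\mu-c$ and yield a negative total, so the restriction is harmless. By Proposition \ref{bench}, the payoffs are $2\lambda_i^2+O(c^{1/4})$.

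For $T=2$, the range of $\eta$ above is asymptotically the largest possible. Take any equilibrium. Let $t_i=p_i-\lambda_i=O(c^{1/4})$ be the first-period offsets, with means $\bar t_i$ and largest support points $M_i$. Offset $t$ pays $A$
\[
\lambda^2+\lambda\bar t_B+t(\bar t_B-t)+\mathbb E\,V_A(\lambda+t_B-t).
\]
Comparing with the offset $\bar t_B/2$ shows that every $t$ in $A$'s support satisfies
\[
(t-\bar t_B/2)^2\le\mathbb E\,V_A(\lambda+t_B-t)-\lambda^2+O(c).
\]
The right side is $O(c)$ if $t\ge M_B+C\sqrt c$. So $M_A\le\max\{M_B,0\}+O(\sqrt c)$. The same inequality for $B$ gives $M_B\le M_A/2+\sqrt{\gamma_B}\,c^{1/4}+O(\sqrt c)$. Hence both $M_i$ are at most $2\sqrt{\gamma_B}\,c^{1/4}+O(\sqrt c)$. The bound from below is symmetric. Finally, total profits are $2\lambda^2+\lambda\bar t_B+O(\sqrt c)$ and $2\mu^2+\mu\bar t_A+O(\sqrt c)$. This proves:

\begin{Proposition}\label{twoper}
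Let $T=2$ and $c\to0$. On $P_3$, the supremum and infimum of firm $i$'s equilibrium profit are
\[
2\lambda_i^2\pm\big(2\lambda_i\sqrt{\gamma_B}+o(1)\big)c^{1/4}.
\]
Each is attained, up to $o(c^{1/4})$ and for both firms at once, by a Markov perfect equilibrium with pure first-period prices.
\end{Proposition}

\paragraph{Implications of Proposition \ref{twoper}.} Already with the two periods of \cite{JY}, both firms can earn more on $P_3$ than on $P_2$. In such an equilibrium the incompatible chain needs the \emph{smaller} subsidy to attract the entrant. No threats are involved, because last-period play is unique in every state.

\subsection{Incompatible blockchains: many periods}
We now carry the multiplicity backwards. A Markov strategy can recognize good behavior only from the market share, and against a pure price a firm can produce other shares on its own. We therefore let both firms add a little private noise to their prices. Good behavior produces one of finitely many \emph{code} shares, which a deviating firm is unlikely to hit.

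\paragraph{Plans.} In this subsection $j$ counts the periods left, including the current one. Write $\one=(1,1)$ and $\ell(\eta)=(\lambda+\eta,\mu+\eta)$. The frictionless gain from deviating at $\p$ is at most
\[
G_A(\p)=\max_{0\le y\le1}y(z+p_B-y)-u_A(\p),\qquad
G_B(\p)=\max_{0\le y\le1}y(1-z+p_A-y)-u_B(\p).
\]
Since $z+\mu=2\lambda$ and $1-z+\lambda=2\mu$, we have
\begin{equation}\label{gain}
G_i(\ell(\eta))\le\eta^2/4\ \text{ for all }\eta,\qquad G_i(\ell(\eta))\le\lambda_i|\eta|\ \text{ for }\eta\le0.
\end{equation}

Fix $\varepsilon>0$ and a compact set $\mathcal P$ of price pairs strictly below the cap with $0<q_A<1$. Let $T\ge3$ and $\eta_2=\sqrt{\gamma_B}\,c^{1/4}$. A \emph{plan} specifies target prices $\p_j$ and punishment depths $D_j$ for $2\le j\le T$, such that:
\begin{itemize}
\item $\p_j$ and $\p_j-D_j\one$ lie in $\mathcal P$;
\item $\p_2=\ell(\eta_2)$, $D_2=2\eta_2$, and $D_j\ge D_2$ for $j<T$;
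\item for $2\le j<T$ and both firms,
\end{itemize}
\begin{equation}\label{plan}
\max\big\{G_i(\p_{j+1}),\,G_i(\p_{j+1}-D_{j+1}\one)\big\}\le(1-\varepsilon)D_j\,q_i(\p_j).
\end{equation}
We will construct, for any plan, a Markov perfect equilibrium whose prices on the path are $\p_j+O(c^{1/3})$ for all $j\ge2$. The constants and the threshold for $c$ may depend on $\varepsilon$ and $\mathcal P$, but not on $T$.

\paragraph{Strategies.} Let $w=c^{2/5}$ and $\theta=c^{1/3}$, so that $\sqrt c\ll w\ll\theta\ll c^{1/4}$. Let $K$ be a large integer constant and $\Lambda=10^{2K+1}$. Put $y_2=\hat x$. For $j\ge3$, choose $y_j\in\{q_A(\p_j),\,q_A(\p_j)+2\Lambda w\}$ with $|y_j-y_{j-1}|\ge\Lambda w$. The \emph{$j$-codes} are the shares
\[
y_j\pm w(10^l+10^{K+r}),\qquad 1\le l,r\le K.
\]
A code is \emph{diagonal} if $l=r$. All $j$-codes lie on one side of $y_{j-1}$, at distance more than $\sqrt c$ from it.

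With $j\ge2$ periods left, the state determines a \emph{nominal pair}
\[
\p=\begin{cases}
\p_j&\text{in the initial state or at an off-diagonal $(j+1)$-code},\\
\p_j+\theta\one&\text{at a diagonal $(j+1)$-code},\\
\p_j-D_j\one&\text{in every other state}.
\end{cases}
\]
For $j=1$ the firms play the unique equilibrium. For $j=2$ the nominal pair has the form $\ell(\eta)$. The firms play \eqref{seed} with this $\eta$ in regular states, and the equilibrium chosen above in irregular ones.

For $j\ge3$, let $\tau=1$ if the state is initial or at most $y_j$, and let $\tau=-1$ otherwise. Let $\zeta=-\tau c$, or $\zeta=0$ in the initial state. Firm $A$ randomizes over $r$ and firm $B$ over $l$, and they charge
\begin{equation}\label{grid}
z+\zeta+p_B-y_j-\tau w10^{K+r}\qquad\text{and}\qquad p_B+\tau w10^l,
\end{equation}
where $p_B$ is $B$'s nominal price. These prices are $\p+O(w)$. They lead exactly to the code $y_j+\tau w(10^l+10^{K+r})$.

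\paragraph{Indifference.} We choose the probabilities by induction on $j$. The hypothesis for $2\le j<T$ is that there are numbers $v_i,d_i$ such that firm $i$'s value with $j$ periods left is:
\begin{itemize}
\item exactly $v_i$ at every off-diagonal $(j+1)$-code;
\item exactly $v_i+d_i$ at every diagonal one, where $d_i=\theta q_i(\p_j)+O(w)$;
\item $v_i-D_jq_i(\p_j)+O(w)$ in all other states, except that for $j=2$ irregular states give $v_i+O(c^{1/4})$, with a constant independent of $K$.
\end{itemize}
For $j=2$ this follows from the previous subsection, because all $3$-codes are regular and lie on one side of $\hat x$.

Assume it for $j$, and consider a state with $j+1$ periods left and nominal pair $\p$. On the $K\times K$ grid \eqref{grid}, firm $i$'s payoff matrix is the constant $u_i(\p)+v_i$ plus a matrix $W_i=d_iI+O(w)$. Since $w\ll\theta$, every entry of $W_i^{-1}(1,\dots,1)^\top$ equals $(1+o(1))/d_i$. Normalizing this vector gives a mixture for the opponent that makes firm $i$ exactly indifferent among its $K$ prices. All its probabilities are at most $2/K$. Averaging over firm $i$'s own prices shows that its value is
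\begin{equation}\label{value}
u_i(\p)+v_i+d_i/K+O(w).
\end{equation}
The error here comes only from the current period's profit, so errors do not accumulate with $j$.

The mixtures and values depend on the state only through $(\p,\tau,\zeta)$. All $(j+2)$-codes have the same $\tau$ and $\zeta$. Also $u_i(\p+t\one)=u_i(\p)+tq_i(\p)$. So \eqref{value} gives the hypothesis for $j+1$.

\paragraph{Deviations.} Still with $j+1$ periods left, suppose that $A$ replaces $10^{K+r}$ in \eqref{grid} by a real number $t$ not of that form. Against $B$'s $l$-th price, its share before truncation is $y_{j+1}+\tau w(10^l+t)$, up to an error of at most $2c\ll w$.

If $t$ is within $\frac12$ of some $10^{K+r}$, there is no error, and no code is hit. Otherwise let $t'$ be an integer nearest to $t$. It is not of the form $10^{K+r}$. A code can be hit only if
\[
10^l+t'=\pm(10^{l'}+10^{K+r'})\quad\text{for some }1\le l',r'\le K.
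\]
Suppose this holds with the plus sign for two values of $l$. Eliminating $t'$ and comparing decimal digits gives $l=l'$, and so $t'=10^{K+r'}$, a contradiction. With the minus sign, the digits of $-t'=10^l+10^{l'}+10^{K+r'}$ allow at most two values of $l$. Finally, at most one $l$ leads to an irregular state, because $\sqrt c\ll w$. So the deviation reaches a code or an irregular state with probability at most $8/K$. The same count applies to $B$, with the two blocks of digits exchanged.

Write $\Delta_i=D_jq_i(\p_j)$, and note that $\Delta_i\ge\kappa c^{1/4}$. A deviation pays at most
\[
u_i(\p)+G_i(\p)+v_i-\Delta_i+\frac8K\big(\Delta_i+Cc^{1/4}\big)+O(\theta),
\]
where $\kappa$ and $C$ do not depend on $K$. By \eqref{plan}, $G_i(\p)\le(1-\varepsilon)\Delta_i+O(\theta)$. Choose $K$ so that $8(1+C/\kappa)/K\le\varepsilon/2$, and then take $c$ small. The deviation now pays less than \eqref{value}. By the one-shot deviation principle, the strategies form a Markov perfect equilibrium. On the path, every period with $j\ge3$ ends at a code, so prices are $\p_j+O(c^{1/3})$ for all $j\ge2$.

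\paragraph{Choosing the plan.} Let $\p^\circ$ be strictly below the cap, with $u_A(\p^\circ),u_B(\p^\circ)>0$. Fix $D\ge\bar p+1$ such that $Dq_i(\p^\circ)\ge2G_i(\p^\circ)$ for both firms. Counting from the end of the game, the plan has three phases.
\begin{enumerate}
\item Put $\p_j=\ell(\eta_j)$ and $D_j=2\eta_j$, where $\eta_{j+1}=\min\{\mu,2\sqrt{\mu\eta_j}\}$. By \eqref{gain}, the gains in \eqref{plan} are at most $\mu\eta_j\le D_j\lambda_i/2$. Until it reaches $\mu$, the sequence is
\begin{equation}\label{eta}
\eta_j=4\mu\big(\eta_2/(4\mu)\big)^{1/2^{j-2}}.
\end{equation}
It reaches $\mu$ at $j=L+O(1)$, and the phase ends there.
\item Keep $\p_j=\ell(\mu)$ and put $D_{j+1}=D_j+\mu/2$, until $\mu D_j\ge D$. This takes $O(1)$ periods. By \eqref{gain}, the two gains are at most $\mu^2/4$ and $\lambda_i(D_j-\mu/2)$.
\item For all larger $j$, put $\p_j=\p^\circ$ and $D_j=D$. The two gains are at most $Dq_i(\p^\circ)/2$ and $(D-p_i^\circ)q_i(\p^\circ)$. The preceding index satisfies $D_{j-1}q_i(\p_{j-1})\ge Dq_i(\p^\circ)$.
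\end{enumerate}
Since the depths are bounded and $p^\circ_i>0$, this is a plan for some $\varepsilon$ and $\mathcal P$ that do not depend on $c$ or $T$. That proves part 1 of the theorem below. Part 2 follows from Proposition \ref{bench}.

For part 3, fix $T\ge3$. Use the first phase for $j<T$, and put $\p_T=\ell(\pm\eta_T)$ and $D_T=0$. Total profits are then $T\lambda_i^2\pm\lambda_i\eta_T+O(\eta_{T-1})$. By \eqref{eta}, $\eta_j=\Theta(c^{1/2^j})$. Proposition \ref{bench} gives the matching bound for all equilibria, and Proposition \ref{twoper} covers $T=2$.

\begin{Theorem}\label{main}
Let Assumption \ref{as} hold, let $B$ be on $P_3$, and let $L=\log_2\ln(1/c)$.
\begin{enumerate}
\item (Folk theorem) Let $\p^\circ$ be any price pair strictly below the cap at which both frictionless profits are positive. There are $C,c_0>0$ with the following property. For every $0<c<c_0$ and every $T\ge2$, there is a Markov perfect equilibrium whose prices are, with probability one, within $Cc^{1/3}$ of $\p^\circ$ whenever more than $L+C$ periods remain.
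\item (Length of the end game) For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For small $c$, in every equilibrium, prices are almost surely within $\varepsilon$ of $(\lambda,\mu)$ whenever at most $L-C_\varepsilon$ periods remain.
\item (Fixed horizon) Fix $T\ge2$ and let $c\to0$. The supremum and infimum of firm $i$'s equilibrium profit are
\[
T\lambda_i^2\pm\Theta\big(c^{1/2^T}\big).
\]
This holds both over all equilibria and over Markov perfect ones.
\end{enumerate}
\end{Theorem}

\paragraph{Implications of Theorem \ref{main}.} A finite horizon and Markov strategies are two usual ways to exclude collusion from a pricing model. Here they fail even in combination. The limits $c\to0$ and $T\to\infty$ also do not commute. Taking $c\to0$ first leaves only the frictionless prices, while taking $T\to\infty$ first leaves every profitable pair below the cap. Reducing the friction helps very slowly: replacing $c$ by $c^2$ raises $L$ by just one.

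\subsection{When incompatibility attracts the entrant}
If $T\le L-C$ with $C$ large, Proposition \ref{bench} bounds $B$'s profit on $P_3$ by $T\mu^2+O(c^{1/2^T})<T/4$. So $B$ chooses $P_1$.

For longer horizons, return to the original money units. Apply Theorem \ref{main} to the prices $3s$ and $3s-\alpha(N_1-N_3)$. By Assumption \ref{as} they are below the cap. They split the market equally, paying $3s/2$ to $A$ and more than $5s/4$ to $B$. If $T\ge2(L+C)$, these prices are approximately charged in at least half the periods. Prices on the constructed path are positive in the other periods. So average profits are at least $3s/4-o(1)$ for $A$ and $5s/8-o(1)$ for $B$. On a compatible chain $B$ earns at most $s/2$ per period, and $A$ earns at most $\max\{s/2,2s\lambda^2\}<0.69s$.

\begin{Corollary}\label{adopt}
Under Assumption \ref{as} there is a constant $C$ such that, for all sufficiently small $c>0$:
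\begin{enumerate}
\item If $T\le L-C$, the entrant chooses $P_1$ in every equilibrium.
\item If $T\ge2L+C$, there is a Markov perfect equilibrium in which the entrant chooses $P_3$. In it, both firms earn strictly more than they would if the entrant chose $P_1$ or $P_2$.
\end{enumerate}
\end{Corollary}

\paragraph{Implications of Corollary \ref{adopt}.} With a small switching cost, the prediction that developers join the dominant chain is secure for short horizons. For longer ones, an incompatible chain can attract an entrant without paying it and without being better. The attraction is the possibility of higher prices for users.

\section{Conclusion}
In this model, zero and infinite switching costs give the same answer about adoption, and a small switching cost can give the opposite one. With permanent tastes, the last period creates a market split that both firms wish to preserve. Backward induction can amplify that interest until any profitable prices are sustainable.

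The results describe which equilibria exist, and do not say which one firms will play. For $T\ge3$ our strategies react discontinuously to the exact market share, and their punishments can involve negative prices. We leave open how much can be sustained when shares are noisy or users are forward-looking. We also leave open the case of equal user bases, which our proof of the kink does not cover.

\end{document}
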